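\documentclass[letterpaper]{article}
\usepackage{amsmath,amsthm,amssymb,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}

\newcommand{\tr}{^{\top}}
\newcommand{\opt}{^{\star}}
\newcommand{\gammab}{\gamma_{\sf bw}}
\newcommand{\gammabr}{\gamma_{\sf bw,r}}
\newcommand{\Pib}{\Pi\opt_{\sf bw}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\X}{\mathcal{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\mcC}{\mathcal{C}}
\newcommand{\mcM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
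\numberwithin{equation}{section}

\title{Nearly Optimal Bounds on the Blackwell Discount Factor\\ of MDPs with Limited Randomness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We bound the Blackwell discount factor $\gammab$ of a Markov Decision Process (MDP) in terms of how much randomness its transitions contain. Suppose that there are $n$ states, of which $k$ have random transitions, that the probabilities have common denominator $m$, and that the rewards are integers bounded by $r_\infty$. With $B=\log(4r_\infty(n+1))+k\log m$ and $\Lambda=\log(16+n/B)$, we prove that
\[
\log\frac{1}{1-\gammab}=O\Big(B+\sqrt{nB\Lambda/\log\Lambda}\Big).
\]
Both $n$ and $k$ can be replaced by ranks of transition matrices. Earlier bounds for non-deterministic MDPs are at least linear in $n$, and for deterministic MDPs we gain an unbounded factor whenever $B=o(n)$. We construct instances that match the bound up to a factor $O(\sqrt{\log\log n})$, for every $k\geq1$ if $m\geq n^2$, and for $k=0$ if $r_\infty\geq n$. The upper bound rests on a sharpening of the Mignotte--Waldschmidt inequality for algebraic numbers close to $1$. It extends to robust MDPs, and it bounds the number of steps of policy iteration uniformly in the discount factor.
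\end{abstract}

\section{Introduction}

In a Markov Decision Process (MDP), a decision maker steers a system through finitely many states and collects rewards along the way~\citep{puterman}. Algorithms are simplest when future rewards are discounted by a factor $\gamma<1$. When the application suggests no particular discount factor, one may ask for a {\em Blackwell-optimal} policy, which stays optimal as $\gamma$ tends to $1$~\citep{blackwell}. Such a policy also maximizes the average reward.

\citet{gcp} connect these criteria through the {\em Blackwell discount factor} $\gammab$, above which discounted optimality and Blackwell optimality coincide. Any upper bound on $\gammab$ turns a solver for discounted MDPs into a solver for the other two criteria. The cost of this reduction is measured by
\[
\tau(\mcM)=\log\frac{1}{1-\gammab}.
\]
Their main theorem gives $\tau(\mcM)=O(n\log r_\infty+n^2\log(2m))$ for an MDP $\mcM$ with $n$ states, probabilities with denominator $m$, and integer rewards bounded by $r_\infty$. \citet{ggk} lower this to $O(\log r_\infty+n\log(2m))$, and \citet{aggk} refine the bound further and show that its order in $m$ is tight.

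Two questions remain. First, for deterministic MDPs with moderate rewards one knows the much smaller bound $O(\sqrt n\log n)$, but a single random transition sends us back to a bound that is linear in $n$. What happens between the two extremes? Second, even for deterministic MDPs the known upper and lower bounds leave a gap~\citep{aggk}. What is the right order?

Our {\bf main contributions} answer both questions up to a doubly logarithmic factor.

{\em An upper bound for every amount of randomness.} Theorem~\ref{th:upper} applies to all MDPs with rational data. It depends on the rank $d\leq n$ of the transition matrices and on the rank $k\leq d$ of their random rows, and not otherwise on the number of states. The denominator enters only through $k\log m$. In particular, $\tau(\mcM)=o(n)$ as soon as $k\log m+\log r_\infty=o(n)$.

{\em A sharper separation from $1$.} Theorem~\ref{th:separation} bounds the distance from an algebraic number of degree $d$ to $1$. When the logarithmic Mahler measure lies between $\log(2d)$ and $d$, it improves the exponent of \citet{mw} and \citet{dubickas} by a factor of order at least $\sqrt{\log\log d}$. For this reason our bound is new even for deterministic MDPs.

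{\em Nearly matching instances.} Theorem~\ref{th:lower} shows that the upper bound is optimal up to a factor $O(\sqrt{\log\log n})$, in all parameters simultaneously, provided that $m$ (or $r_\infty$, in the deterministic case) is not too small. Table~\ref{tab:summary} shows three special cases.

\begin{table}[ht]
\centering
\begin{tabular}{lccc}
\toprule
Transitions & \citet{ggk} & Theorem~\ref{th:upper} & Theorem~\ref{th:lower}\\
& (upper bound) & (upper bound) & (lower bound)\\
\midrule
deterministic & $\sqrt n\log n$ & $\sqrt n\log n/\sqrt{\log\log n}$ & $\sqrt n\log n/\log\log n$\\
$1\leq k\leq n^{0.99}$ random states & $n\log n$ & $\sqrt{nk}\log n/\sqrt{\log\log n}$ & $\sqrt{nk}\log n/\log\log n$\\
rank $d$ (large enough) & $n\log n$ & $d\log n$ & $d\log n$\\
\bottomrule
\end{tabular}
\caption{Order of the worst case of $\tau(\mcM)$ over MDPs with at most $n$ states, when $m$ and $r_\infty$ lie between $n^2$ and a fixed power of $n$.}\label{tab:summary}
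\end{table}

We now turn to {\bf related works}. Bounds obtained from the roots of integer polynomials appear in \citet{am} and \citet{gcp}. For deterministic models, subexponential bounds on $1/(1-\gammab)$ are due to \citet{acss}, \citet{mk} and \citet{ggk}. The last paper introduced Mahler measures to this problem, and we follow it in this respect. We also follow \citet{aggk} in comparing a policy only with its one-step deviations. These two papers are the closest to ours. They parametrize an instance by $n$, $m$ and $r_\infty$, and they apply classical separation theorems. The number of random states is an established parameter for stochastic games: \citet{begm} show that one random state can already make $1/(1-\gammab)$ superpolynomial, and \citet{lxf} give a polynomial algorithm when this number is fixed.

On the arithmetic side, \citet{amoroso96} constructs algebraic numbers showing that the Mignotte--Waldschmidt inequality is sharp up to logarithmic factors. Controlling a regularized energy by the discriminant and then applying the Cauchy--Schwarz inequality is a known method in quantitative equidistribution~\citep{frl}. Our gain comes from the measure on roots of unity to which we apply it. Our lower bound uses the principle that a zero of high order at $1$ forces zeros at other roots of unity~\citep{bv,amoroso95,bm}. The link between such zeros and roots close to $1$ is studied by \citet{bp}.

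\section{Preliminaries on MDPs}

An MDP $\mcM=(\X,\A,\bm r,\bm P)$ has $n=|\X|$ states and finitely many actions. Action $a$ in state $s$ earns $r_{sa}$, and the next state is drawn from the distribution $\bm P_{sa}$. We call the row $\bm P_{sa}$ {\em deterministic} if it is a unit coordinate vector and {\em random} otherwise. A state is random if one of its rows is. A policy is a map $\pi\colon\X\to\A$. It has a reward vector $\bm r_\pi$, a transition matrix $\bm P_\pi$, and for $\gamma\in[0,1)$ a value function $\bm v^\pi_\gamma=(\bm I-\gamma\bm P_\pi)^{-1}\bm r_\pi$.

\paragraph{Optimality criteria.}
We write $\Pi\opt_\gamma$ for the set of policies that maximize every coordinate of $\bm v^\pi_\gamma$. The set $\Pib$ of Blackwell-optimal policies consists of those that belong to $\Pi\opt_\gamma$ for all $\gamma$ close enough to $1$.

\begin{definition}[\citealp{gcp}]\label{def:bw}
The Blackwell discount factor $\gammab$ is the infimum of the $\gamma\in[0,1)$ such that $\Pi\opt_{\gamma'}=\Pib$ for all $\gamma'\in(\gamma,1)$.
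\end{definition}

\paragraph{Notation.}
Logarithms are natural. We write $x\ll y$ for $x=O(y)$, and $x\asymp y$ if also $y\ll x$. All implied constants in our proofs are absolute and effective. The {\em Mahler measure} of a polynomial $F=c\prod_i(z-\alpha_i)$ is $M(F)=|c|\prod_i\max\{1,|\alpha_i|\}$. It is multiplicative, it is at least $1$ for nonzero $F\in\Z[z]$, and by Jensen's formula $\log M(F)$ is the mean of $\log|F|$ on the unit circle. For an algebraic number $\alpha$, $M(\alpha)$ is the measure of its minimal polynomial over $\Z$.

\section{The polynomial approach to the Blackwell discount factor}

\subsection{Existing method}

The {\em advantage} of action $a$ in state $s$ against a policy $\pi$ is
\[
A_{\pi,s,a}(\gamma)=r_{sa}+\gamma\bm P_{sa}\tr\bm v^\pi_\gamma-v^\pi_{\gamma,s}.
\]
It vanishes identically for $a=\pi(s)$. The next lemma is standard; compare Theorem~3.6 of \citet{aggk}. Signs take values in $\{-1,0,1\}$.

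\begin{lemma}\label{lem:signs}
If every advantage has constant sign on $(\gamma_0,1)$, where $\gamma_0\in[0,1)$, then $\gammab\leq\gamma_0$.
\end{lemma}
\begin{proof}
By the Bellman equation, $\pi\in\Pi\opt_\gamma$ if and only if $A_{\pi,s,a}(\gamma)\leq0$ for all $s$ and $a$. Hence $\Pi\opt_\gamma$ is the same set for all $\gamma\in(\gamma_0,1)$, and this set is $\Pib$.
\end{proof}

Advantages are rational functions of $\gamma$. To bound $\gammab$, one therefore estimates their numerators and then applies a theorem that keeps the roots of an integer polynomial away from $1$.

\subsection{Limitations of existing bounds}

Both steps have limitations. For the first, \citet{aggk} obtain numerators, in the variable $(1-\gamma)/\gamma$, of degree at most $n-1$ with coefficients at most $2r_\infty m^{n-1}\binom{n+1}{\lfloor(n+1)/2\rfloor}$. They prove that this is essentially tight, so substantial progress requires finer parameters.

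For the second, consider a root $\alpha\neq1$ of an integer polynomial of degree $n$ with coefficients at most $e^B$, where $\log n\leq B\leq n/2$. The Mahler measure and multiplicity methods used by \citet{ggk} bound $\log(1/|1-\alpha|)$ by
\[
O\big(\sqrt{nB\log n}\big)\qquad\text{and}\qquad O\big(\sqrt{nB}\,\log(n/B)\big),
\]
respectively. We will see that neither is of the right order when $B=o(n)$.

\section{Nearly optimal bounds on the Blackwell discount factor}

\subsection{Upper bound on $\gammab$}\label{sec:upper}

Multiplying the rewards by a positive number does not change $\gammab$, so we take rational rewards to be integers. For a policy $\pi$ and a pair $(s,a)$, let $\hat{\bm P}_{\pi,s,a}$ be the matrix $\bm P_\pi$ with the row $\bm P_{sa}\tr$ appended.

\begin{assumption}\label{ass:data}
The integers $m,r_\infty,d\geq1$ and $k\geq0$ satisfy the following. The rewards are integers with $|r_{sa}|\leq r_\infty$, and the transition probabilities are multiples of $1/m$. Every matrix $\hat{\bm P}_{\pi,s,a}$ has rank at most $d$, and its random rows span a space of dimension at most $k$.
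\end{assumption}

This is no more restrictive than the assumption of \citet{gcp}, because $d=k=n$ is always allowed. One may take $k=0$ for a deterministic MDP, and in general one may take $k$ to be the number of random states plus one. Our main result is the following.

\begin{theorem}\label{th:upper}
There is an absolute constant $C$ such that every MDP satisfying Assumption~\ref{ass:data} has $\gammab\leq1-\eta$, where
\begin{align*}
\log\frac1\eta&=B+\min\bigg\{d\log2,\ C\sqrt{\frac{dB\Lambda}{\log\Lambda}}\bigg\},\\
B&=\log\big(4r_\infty(d+1)\big)+k\log m,\qquad \Lambda=\log(16+d/B).
\end{align*}
Moreover, every difference $A_{\pi,s,a}-A_{\pi,s,a'}$ has constant sign on $(1-\eta,1)$.
\end{theorem}

The proof has two steps, whose details are in Appendix~\ref{app:upper}.

In the first step, we estimate the Mahler measure of the numerators directly. Their coefficients may be exponentially large because of the factor $\det(\bm I-\gamma\bm P_\pi)$. This factor has no zero in the open unit disc, so it contributes nothing to the measure.

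\begin{proposition}\label{prop:measure}
Under Assumption~\ref{ass:data}, for all $\pi,s,a,a'$ the function
\[
F(\gamma)=m^k\det(\bm I-\gamma\bm P_\pi)\big(A_{\pi,s,a}(\gamma)-A_{\pi,s,a'}(\gamma)\big)
\]
is an integer polynomial of degree at most $d$. If $F\neq0$, then $\log M(F)\leq B$.
\end{proposition}

In the second step, we prove a separation theorem.

\begin{theorem}\label{th:separation}
Let $d\geq1$, $B\geq\log(2d)$ and $\Lambda=\log(16+d/B)$. Let $\alpha$ be an algebraic number of degree at most $d$ with $\log M(\alpha)\leq B$, and suppose that $\alpha$ is not a root of unity. Then, for an absolute constant $C$,
\[
\log\frac1{|1-\alpha|}\leq B+\min\bigg\{d\log2,\ C\sqrt{\frac{dB\Lambda}{\log\Lambda}}\bigg\}.
\]
\end{theorem}

The idea is as follows. The minimal polynomial of $\alpha$ has a nonzero integer resultant with every cyclotomic polynomial $\Phi_q$. We add the resulting inequalities with weights. The cost of a choice of weights turns out to be a Dirichlet energy on the graph that joins $q$ to $qp$ for primes $p$. Weights that grow slowly with the least prime factor of $q$ have cost $O(\Lambda/\log\Lambda)$.

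\begin{proof}[Proof of Theorem~\ref{th:upper}]
Suppose that $A_{\pi,s,a}-A_{\pi,s,a'}$ is not identically zero and vanishes at $\alpha\in(0,1)$. The minimal polynomial of $\alpha$ divides, in $\Z[z]$, the polynomial $F$ of Proposition~\ref{prop:measure}. Hence $\alpha$ has degree at most $d$ and $\log M(\alpha)\leq B$. Theorem~\ref{th:separation} gives $\alpha\leq1-\eta$, which proves the claim on signs. Taking $a'=\pi(s)$ and applying Lemma~\ref{lem:signs} gives $\gammab\leq1-\eta$.
\end{proof}

\subsection{Lower bound on $\gammab$}\label{sec:lower}

\begin{theorem}\label{th:lower}
There are absolute constants $c>0$ and $n_0$ with the following property. Let $n\geq n_0$, $0\leq k\leq n$ and $m,r_\infty\geq1$ be integers. Suppose that $r_\infty\geq n$ if $k=0$, and that $m\geq n^2$ if $k\geq1$. Then there is an MDP with at most $n$ states, at most $k$ random states and two actions, which satisfies Assumption~\ref{ass:data} with $d=n$ and has
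\[
\tau(\mcM)\geq c\bigg(B+\frac{\sqrt{nB\Lambda}}{\log\Lambda}\bigg).
\]
Here $B$ and $\Lambda$ are as in Theorem~\ref{th:upper} with $d=n$.
\end{theorem}

The ratio between the two bounds is $O(\sqrt{\log\Lambda})$. It is always $O(\sqrt{\log\log n})$, and it is bounded when $B\gg n$.

The proof is in Appendix~\ref{app:lower} and has three steps. We first use the same graph to limit the order of vanishing at $1$ of an integer polynomial with small coefficients. The pigeonhole principle then supplies a polynomial that is smaller near $1$ than a zero at $1$ alone can explain, and from it we obtain a real root close to $1$. Finally we realize the resulting polynomial as a value function. Each random state stores one base-$m$ digit of all the coefficients at once. This explains why $k\log m$ and $\log r_\infty$ play the same role in $B$.

\subsection{Discussion}

By Theorem~\ref{th:upper}, any optimal policy for $\gamma=1-\eta/2$ is Blackwell-optimal and average-optimal. The first term of the minimum gives the explicit bound
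\[
\frac1{1-\gammab}\leq4r_\infty(d+1)\,2^dm^k,
\]
which does not involve the number of states.

The theorem also has consequences for the {\bf complexity of policy iteration}. We use an argument that \citet{mk} give for deterministic MDPs.

\begin{corollary}
Under Assumption~\ref{ass:data}, Howard's policy iteration with a fixed tie-breaking rule stops after $O(n|\A|\eta^{-1}\log\eta^{-1})$ iterations, for every $\gamma\in[0,1)$. This is $|\A|e^{o(n)}$ when $k\log m+\log r_\infty=o(n)$.
\end{corollary}
\begin{proof}
\citet{scherrer} bounds the number of iterations by $O\big(\frac{n|\A|}{1-\gamma}\log\frac e{1-\gamma}\big)$, which settles the case $\gamma\leq1-\eta/2$. The successor of a policy $\pi$ depends only on the signs of the differences $A_{\pi,s,a}-A_{\pi,s,a'}$. For larger $\gamma$, the run is therefore the same as for $\gamma=1-\eta/2$.
\end{proof}

We also point out the {\bf limits of our results}. When $m\geq2$ and $k$ is of order $n$, Theorem~\ref{th:upper} has the same order as the earlier bounds, and we claim no improvement over \citet{aggk} in that case. We have not computed the constant $C$. The lower bound does not cover small denominators such as $m=2$ with $k\geq1$, nor deterministic MDPs with bounded rewards.

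\section{The case of robust MDPs}\label{sec:robust}

In an sa-rectangular robust MDP, an adversary picks each row $\bm P_{sa}$ from a set $\U_{sa}$ of distributions, and a policy is evaluated by its worst-case value function~\citep{iyengar}. The robust Blackwell discount factor $\gammabr$ is defined as in Definition~\ref{def:bw}, with robust optimal policies~\citep{gcp}. Suppose that every $\U_{sa}$ is a polytope. Let $\mcM_{\sf ext}$ be the ordinary MDP whose actions in state $s$ are the pairs $(a,\bm p)$ with $\bm p$ a vertex of $\U_{sa}$. Such an action has reward $r_{sa}$ and transition row $\bm p$. Actions may be repeated so that all states have equally many.

\begin{theorem}\label{th:robust}
If $\mcM_{\sf ext}$ satisfies Assumption~\ref{ass:data}, then $\gammabr\leq1-\eta$, with $\eta$ as in Theorem~\ref{th:upper}.
\end{theorem}

The proof is in Appendix~\ref{app:robust}. Here $k$ can be taken to be one more than the number of states whose transitions are random or uncertain. The number of vertices plays no role.

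\section{Conclusion}

The size of $\log(1/(1-\gammab))$ is governed by two quantities: the rank of the transitions, and the number $B$, in which rewards and randomness are interchangeable. In the range of Theorem~\ref{th:lower}, we have determined its worst case up to a factor $O(\sqrt{\log\log n})$. We leave open the removal of this factor, as well as the worst case for MDPs whose only randomness is a few fair coins.

\appendix

\section{Proofs for Section~\ref{sec:upper}}\label{app:upper}

\paragraph{Step 1.} We begin with the numerators of the advantages.

\begin{proof}[Proof of Proposition~\ref{prop:measure}]
By the Schur complement formula,
\begin{equation}\label{eq:border}
\det(\bm I-\gamma\bm P_\pi)A_{\pi,s,a}(\gamma)
=\det\begin{pmatrix}\bm I-\gamma\bm P_\pi&\bm r_\pi\\ \bm e_s\tr-\gamma\bm P_{sa}\tr&r_{sa}\end{pmatrix}
=\det(\bm X-\gamma\bm Y),
\end{equation}
where $\bm X$ is an integer matrix and $\bm Y$ is $\hat{\bm P}_{\pi,s,a}$ with a zero column appended. By multilinearity in the rows, a determinant $\det(\bm X'+t\bm Y')$ has degree at most $\operatorname{rank}\bm Y'$ in $t$. Hence \eqref{eq:border} has degree at most $d$ in $\gamma$.

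Now write $\bm Y=\bm Y_0+\bm Y_1/m$, where $\bm Y_0$ holds the deterministic rows and $\bm Y_1/m$ the random rows. Both $\bm Y_0$ and $\bm Y_1$ are integer matrices, and $\operatorname{rank}\bm Y_1\leq k$. Apply the same fact with $\bm X'=\bm X-\gamma\bm Y_0$, $\bm Y'=\bm Y_1$ and $t=-\gamma/m$. It shows that $m^k$ times \eqref{eq:border} lies in $\Z[\gamma]$. Subtracting the corresponding polynomial for $a'$ proves the first claim.

For the second claim, expand $A_{\pi,s,a}(z)-A_{\pi,s,a'}(z)=\sum_{t\geq0}c_tz^t$ for complex $|z|<1$. We have $c_0=r_{sa}-r_{sa'}$ and $c_t=(\bm P_{sa}-\bm P_{sa'})\tr\bm P_\pi^{t-1}\bm r_\pi$ for $t\geq1$, so $|c_t|\leq2r_\infty$. Consider means over the circle $|z|=\rho<1$. By concavity of the logarithm and Parseval's identity, the mean of $\log|\sum_tc_tz^t|$ is at most $\log(2r_\infty/\sqrt{1-\rho^2})$. The polynomial $\det(\bm I-z\bm P_\pi)$ equals $1$ at $0$ and has no zero in $|z|<1$, so the mean of its log-modulus is $0$. If $F=c\prod_i(z-\alpha_i)$, the mean of $\log|F|$ is
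\[
\log|c|+\sum_i\log\max\{\rho,|\alpha_i|\}\geq\log M(F)+d\log\rho.
\]
Taking $\rho^2=d/(d+1)$ gives $M(F)\leq2r_\infty m^k\sqrt{e(d+1)}\leq e^B$.
\end{proof}

\paragraph{Step 2.} We set up the graph that serves for both bounds. From now on $p$ and $p'$ denote primes, and $\varphi$ is Euler's function. Fix a real number $Q\geq16$, and put
\[
L=\log Q,\qquad K=\log L\geq1.
\]
Let $\V$ be the set of squarefree integers in $[1,Q]$. Whenever $q$ and $qp$ both lie in $\V$, join them by an edge of conductance $\log p/\varphi(qp)$. For $f,g\colon\V\to\R$, define
\begin{align*}
\D(f,g)&=\sum_{\text{edges }\{q,qp\}}\frac{\log p}{\varphi(qp)}\big(f(q)-f(qp)\big)\big(g(q)-g(qp)\big),\\
\Delta f(q)&=\frac1{\varphi(q)}\bigg[\sum_{p\mid q}\big(f(q)-f(q/p)\big)\log p+\sum_{p\nmid q,\ p\leq Q/q}\big(f(q)-f(qp)\big)\frac{\log p}{p-1}\bigg].
\end{align*}
Then $\D(f,g)=\sum_{q\in\V}g(q)\Delta f(q)$.

Let $Z_q$ be the set of primitive $q$-th roots of unity, and put
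\[
R(q,q')=\sum_{\zeta\in Z_q,\ \zeta'\in Z_{q'},\ \zeta\neq\zeta'}\log|\zeta-\zeta'|,\qquad\theta(q)=\sum_{p\mid q}\frac{\log p}{p-1}.
\]
The classical formulas for the discriminants and resultants of cyclotomic polynomials (\citealp[Proposition~2.7]{washington}; \citealp{apostol}) state that, on $\V$,
\[
R(q,q)=\varphi(q)\big(\log q-\theta(q)\big),\qquad R(q,qp)=R(qp,q)=\varphi(q)\log p,
\]
and $R(q,q')=0$ for all other pairs. Define $\eps_q>0$ by
\[
\log\frac1{\eps_q}=2\log q-\theta(q)+\sum_{p\nmid q,\ p\leq Q/q}\frac{\log p}{p-1}.
\]
Since $\sum_{p\mid q}\log p=\log q$, these formulas give, for every $f$, the identity
\begin{equation}\label{eq:identity}
\varphi(q)\Delta f(q)=f(q)\log\frac1{\eps_q}-\sum_{q'\in\V}\frac{f(q')}{\varphi(q')}R(q,q').
\end{equation}

We use Mertens' estimates in the forms
\[
\sum_{p\leq x}\frac{\log p}{p-1}=\log x+O(1)\ \ (x\geq1),\qquad\prod_{p\leq x}\Big(1+\frac1{p-1}\Big)\asymp\log x\ \ (x\geq2),\qquad\sum_{p\leq Q}\frac1{p-1}\ll K.
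\]
The first gives $\eps_q\ll e^{2\theta(q)}/(qQ)$. The function $e^{2\theta(q)}/q$ is multiplicative and equals $1/p+O(p^{-2}\log p)$ at a prime $p$. Bounding sums by Euler products, we obtain
\begin{equation}\label{eq:eps}
\sum_{q\in\V}\eps_q\ll\frac LQ,\qquad\sum_{q\in\V:\ p\mid q\Rightarrow p>y}\eps_q\ll\frac{L}{Q\log y}\quad(2\leq y\leq Q).
\end{equation}
Let $\ell(q)$ be the least prime factor of $q$, with the convention $\ell(1)=Q$. Grouping the integers $q>1$ by $p=\ell(q)$ gives
\begin{equation}\label{eq:least}
\sum_{q\in\V}\frac{\log\ell(q)}{\varphi(q)}\leq L+\sum_{p\leq Q}\frac{\log p}{p-1}\prod_{p<p'\leq Q}\Big(1+\frac1{p'-1}\Big)\ll L+L\sum_{p\leq Q}\frac1{p-1}\ll LK.
\end{equation}

\begin{lemma}\label{lem:weights}
There is $f\colon\V\to[0,1]$ such that $f(1)=1$, $\sum_qf(q)\eps_q\ll L^{1/4}/Q$ and $\D(f,f)\ll L/K$.
\end{lemma}
\begin{proof}
Take
\[
f(q)=\max\Big\{0,\ \frac{4\log\log\ell(q)}{K}-3\Big\}.
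\]
Then $0\leq f\leq1$ and $f(1)=1$. Also $f(q)=0$ if $q$ has a prime factor at most $y=\exp(L^{3/4})$, so \eqref{eq:eps} gives the bound on $\sum_qf(q)\eps_q$.

An edge $\{q,qp\}$ contributes to $\D(f,f)$ only if $p<\ell(q)$, and then
\[
|f(q)-f(qp)|\leq\frac4K\log\frac{\log\ell(q)}{\log p}.
\]
For $x\geq2$, sort the primes $p<x$ into the ranges $e^{-i-1}\log x<\log p\leq e^{-i}\log x$ with $i\geq0$. A nonempty range has $e^{-i}\log x\geq\log2$, so Mertens' estimate yields
\[
\sum_{p<x}\frac{\log p}{p-1}\Big(\log\frac{\log x}{\log p}\Big)^2\ll\sum_{i\geq0}(i+1)^2e^{-i}\log x\ll\log x.
\]
Using this with $x=\ell(q)$, and then \eqref{eq:least}, we get $\D(f,f)\ll K^{-2}\sum_q\log\ell(q)/\varphi(q)\ll L/K$.
\end{proof}

\paragraph{Step 3.} We now prove the separation theorem. For $|w|\leq1$ and $\eps>0$ we have
\begin{equation}\label{eq:smooth}
|1-e^{-\eps}w|\geq e^{-\eps/2}\max\{|1-w|,\eps\}.
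\end{equation}
Indeed, with $\rho=e^{-\eps}$ we have $|1-\rho w|^2-\rho|1-w|^2=(1-\rho)(1-\rho|w|^2)\geq0$, and also $|1-\rho w|\geq1-\rho=2e^{-\eps/2}\sinh(\eps/2)$.

\begin{proof}[Proof of Theorem~\ref{th:separation}]
If $|\alpha|>1$, then $1/\alpha$ has the same degree and measure as $\alpha$ and is closer to $1$. So assume $|\alpha|\leq1$. Let $G=c\prod_{i=1}^D(z-\alpha_i)$ be the minimal polynomial of $\alpha=\alpha_1$, where $D\leq d$. From
\[
1\leq|G(1)|\leq|1-\alpha|\,2^{D-1}M(G)
\]
we get Liouville's bound $\log(1/|1-\alpha|)\leq B+d\log2$. If $d\leq256B$, then $d\leq16\sqrt{dB}$ and the theorem follows. Otherwise we use Step~2 with $Q=\sqrt{d/B}$, so that $L\asymp\Lambda$ and $K\asymp\log\Lambda$. Let $f$ be given by Lemma~\ref{lem:weights}.

Put $\beta_i=\alpha_i$ if $|\alpha_i|\leq1$, and $\beta_i=1/\bar\alpha_i$ otherwise. For $|\zeta|=1$ and all $i,j$,
\[
|1-\beta_i\bar\zeta|=\frac{|\zeta-\alpha_i|}{\max\{1,|\alpha_i|\}},\qquad|1-\beta_i\bar\beta_j|\geq\frac{|\alpha_i-\alpha_j|}{\max\{1,|\alpha_i|\}\max\{1,|\alpha_j|\}}.
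\]
The second relation is an equality if exactly one of $\alpha_i,\alpha_j$ lies outside the closed unit disc. In the other cases it follows from $|1-u\bar v|\geq|u-v|$ for $|u|,|v|\leq1$. The discriminant of $G$ and the products $\prod_{\zeta\in Z_q}G(\zeta)$ are nonzero integers. Therefore
\begin{equation}\label{eq:arith}
\sum_{i\neq j}\log|1-\beta_i\bar\beta_j|\geq-2dB,\qquad\sum_{i}\sum_{\zeta\in Z_q}\log|1-\beta_i\bar\zeta|\geq-\varphi(q)B.
\end{equation}

For $|z|<1$, let $\bm u(z)=(z^t/\sqrt t)_{t\geq1}$. In the space of square-summable complex sequences, with the real part of the usual inner product, we have $\langle\bm u(z),\bm u(w)\rangle=-\log|1-z\bar w|$. Define
\[
\bm x=\sum_{i=1}^D\bm u(e^{-1/d}\beta_i),\qquad\bm y=\sum_{q\in\V}\frac{f(q)}{\varphi(q)}\sum_{\zeta\in Z_q}\bm u(e^{-\eps_q}\zeta).
\]
We expand $\|\bm x\|^2$ and $\|\bm y\|^2$ and apply \eqref{eq:smooth} to every term. We use the second entry of the maximum for the diagonal terms and the first entry for all others. With \eqref{eq:arith} and $B\geq\log(2d)$, this gives
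\[
\|\bm x\|^2\leq2dB+d\log d+d\ll dB.
\]
With \eqref{eq:identity}, Lemma~\ref{lem:weights} and $\sum_qf(q)\leq Q$, it gives
\begin{align*}
\|\bm y\|^2&\leq\sum_q\frac{f(q)^2}{\varphi(q)}\log\frac1{\eps_q}-\sum_{q,q'}\frac{f(q)f(q')}{\varphi(q)\varphi(q')}R(q,q')+\Big(\sum_qf(q)\Big)\Big(\sum_qf(q)\eps_q\Big)\\
&=\D(f,f)+O(L^{1/4})\ll L/K.
\end{align*}

Next we expand $-\langle\bm x,\bm y\rangle$ and again apply \eqref{eq:smooth}. We use the first entry of the maximum for every term except the one with $i=1$ and $\zeta=1$. That term has weight $f(1)=1$, and for it we use the second entry, which is at least $1/d$. In the sum \eqref{eq:arith} for $q=1$, the term $\log|1-\alpha|$ is thus replaced by $-\log d$. Hence
\[
-\langle\bm x,\bm y\rangle\geq\log\frac1{|1-\alpha|}-\log d-\sum_qf(q)\Big(B+\frac{1+d\eps_q}2\Big).
\]
By the Cauchy--Schwarz inequality and $QB=d/Q=\sqrt{dB}$,
\[
\log\frac1{|1-\alpha|}\ll QB+\frac{dL^{1/4}}Q+\sqrt{\frac{dBL}K}\ll\sqrt{\frac{dB\Lambda}{\log\Lambda}}.\qedhere
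\]
\end{proof}

\section{Proofs for Section~\ref{sec:lower}}\label{app:lower}

\paragraph{Step 1.} We keep the notation of Step~2 of Appendix~\ref{app:upper}. The following counterpart of Lemma~\ref{lem:weights} is proved by the method of canonical paths~\citep{ds}.

\begin{lemma}\label{lem:paths}
If $g\colon\V\to\R$ and $g(1)=0$, then $\sum_{q\in\V}|g(q)|/\varphi(q)\ll\sqrt{LK\,\D(g,g)}$.
\end{lemma}
\begin{proof}
Join each $q$ to $1$ by repeatedly deleting the least prime factor, and bound $|g(q)|$ by the sum of the absolute increments along this path. For $u>1$, the edge $\{u/\ell(u),u\}$ lies on the path of $q$ only if $q=uv$ and all prime factors of $v$ are smaller than $\ell(u)$. The sum of $1/\varphi(q)$ over these $q$ is at most
\[
\frac1{\varphi(u)}\prod_{p<\ell(u)}\Big(1+\frac1{p-1}\Big)\ll\frac{\log\ell(u)}{\varphi(u)},
\]
and the right-hand side is the conductance of the edge. Thus
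\[
\sum_q\frac{|g(q)|}{\varphi(q)}\ll\sum_{u\in\V,\ u>1}\frac{\log\ell(u)}{\varphi(u)}\,\big|g(u)-g(u/\ell(u))\big|.
\]
The Cauchy--Schwarz inequality and \eqref{eq:least} complete the proof.
\end{proof}

\begin{lemma}\label{lem:order}
Let $N,b\geq1$ and $\lambda=\log(16+N/b)$. Let $F\in\Z[z]$ be nonzero, of degree at most $N$, with $|F|\leq e^b$ on the unit circle. Then the order $j$ of vanishing of $F$ at $1$ satisfies $j\ll\sqrt{Nb/\lambda}\,\log\lambda$.
\end{lemma}
\begin{proof}
If $N\leq256b$, then $\lambda\asymp1$ and $j\leq N\leq16\sqrt{Nb}$. Otherwise take $Q=\sqrt{N\lambda/b}$ and put $Y=\sqrt{Nb\lambda}$. Then $L\asymp\lambda$, $K\asymp\log\lambda$ and $Qb+NL/Q\ll Y$. For $q\in\V$, let $\nu_q$ be the multiplicity of $\Phi_q$ in $F$, and set $f(q)=\varphi(q)\nu_q$. Thus $f(1)=j$.

The maximum principle gives $|F(z)|\leq e^b\max\{1,|z|\}^N$ for all $z$. For $\zeta\in Z_q$, let $F_\zeta(z)=F(z)/(z-\zeta)^{\nu_q}$. Applying the maximum principle to $F_\zeta$, we get for every $\rho>0$
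\begin{equation}\label{eq:disc}
\log|F_\zeta(z)|\leq b+N\rho+\nu_q\log(1/\rho)\qquad\text{if }|z-\zeta|\leq\rho.
\end{equation}
We use this inequality twice.

First, write $F=G\prod_{q\in\V}\Phi_q^{\nu_q}$ with $G\in\Z[z]$. For $q\in\V$ the product $\prod_{\zeta\in Z_q}G(\zeta)$ is a nonzero integer. With \eqref{eq:disc} for $\rho=\eps_q$, this gives
\[
\sum_{q'\in\V}\nu_{q'}R(q,q')\leq\sum_{\zeta\in Z_q}\log|F_\zeta(\zeta)|\leq\varphi(q)(b+N\eps_q)+f(q)\log\frac1{\eps_q}.
\]
By \eqref{eq:identity}, this says that $-\Delta f(q)\leq b+N\eps_q$. Let $g=\max\{j-f,0\}$, so that $g(1)=0$ and $0\leq g\leq j$. The map $t\mapsto\max\{j-t,0\}$ is nonincreasing and $1$-Lipschitz. Comparing edge by edge and using \eqref{eq:eps}, we obtain
\begin{equation}\label{eq:energy}
\D(g,g)\leq-\D(f,g)=-\sum_qg(q)\Delta f(q)\leq j\sum_q(b+N\eps_q)\ll jY.
\end{equation}

Second, let $\rho_q=1/(qQ)$, and attach to each $\zeta\in Z_q$ with $q\in\V$ the arc $\{\zeta e^{it}:|t|\leq\rho_q/e\}$. These arcs are disjoint, because distinct roots of unity of orders $q,q'\leq Q$ are at angular distance at least $2\pi/(qq')\geq\pi(\rho_q+\rho_{q'})$. On the arc of $\zeta$, inequality \eqref{eq:disc} with $\rho=\rho_q$ gives $b-\log|F|\geq\nu_q-N\rho_q$. On the whole circle, $b-\log|F|$ is nonnegative, and its mean is at most $b$ because $M(F)\geq1$. Hence $\sum_q\varphi(q)(2\rho_q/e)(\nu_q-N\rho_q)\leq2\pi b$, that is,
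\begin{equation}\label{eq:mass}
\sum_{q\in\V}\frac{f(q)}q\leq\pi e\,Qb+\frac NQ\sum_{q\in\V}\frac{\varphi(q)}{q^2}\ll Y.
\end{equation}

Every positive integer is a square times a squarefree integer, so $\sum_{q\in\V}1/q\gg L$. Since $j\leq f+g$, Lemma~\ref{lem:paths} together with \eqref{eq:energy} and \eqref{eq:mass} yields
\[
jL\ll\sum_q\frac{f(q)}q+\sum_q\frac{g(q)}{\varphi(q)}\ll Y+\sqrt{LKjY}.
\]
It follows that $j\ll KY/L\asymp\sqrt{Nb/\lambda}\,\log\lambda$.
\end{proof}

\paragraph{Step 2.} We now produce a real root close to $1$. Write
\[
E(N,b)=b+\frac{\sqrt{Nb\lambda}}{\log\lambda},\qquad\lambda=\log(16+N/b).
\]
If $N$ and $b$ change by bounded factors, then so does $E(N,b)$.

\begin{proposition}\label{prop:root}
Let $N$ be a sufficiently large integer, let $H\geq N$, and let $\mcC\subseteq\{0,1,\dots,H\}$ satisfy $|\mcC|\geq\sqrt H$. There are polynomials $F_1,F_2$ of degree at most $N$, with coefficients in $\mcC-\mcC$, such that $G=F_1+(1-z)F_2$ is nonzero and has a root $\alpha\in(0,1)$ with
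\[
\log\frac1{1-\alpha}\gg E(N,\log H).
\]
\end{proposition}
\begin{proof}
Let $\mathcal F$ be the set of nonzero polynomials of degree at most $N$ with coefficients in $\mcC-\mcC$. Choose $F_2\in\mathcal F$ whose order of vanishing $J$ at $1$ is largest. On the unit circle $|F_2|\leq(N+1)H\leq H^3$. Lemma~\ref{lem:order} with $b=3\log H$ and the trivial bound $J\leq N$ give
\[
\frac{N\log H}{J+1}\gg E(N,\log H)\gg\sqrt N.
\]
Put $\delta=4N^2H^{-N/(4J+4)}$. For large $N$ it follows that $\delta<1$ and $\log(1/\delta)\gg E(N,\log H)$.

Write $F_2=(1-z)^JG_2$. Then $G_2(1)$ is a nonzero integer. Let $S\geq1$ be the maximum of $|G_2|$ on $[1-\delta,1]$, attained at $x_0$. Markov's inequality for polynomials gives $|G_2'|\leq2N^2S/\delta$ on this interval. The point $x=\min\{x_0,1-\delta/(4N^2)\}$ lies in the interval and is within $\delta/(4N^2)$ of $x_0$, so $|G_2(x)|\geq S/2$. Therefore
\[
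|(1-x)F_2(x)|\geq\frac12\Big(\frac\delta{4N^2}\Big)^{J+1}=\frac12H^{-N/4}.
\]
There are $|\mcC|^{N+1}$ polynomials of degree at most $N$ with coefficients in $\mcC$, and their values at $x$ lie in $[0,(N+1)H]$. Subtracting two with closest values, we find $F_1\in\mathcal F$ with
\[
|F_1(x)|\leq(N+1)H|\mcC|^{-N}\leq H^{3-N/2}<\frac12H^{-N/4}.
\]
Thus $|F_1(z)|<|(1-z)F_2(z)|$ at $z=x$. The opposite inequality holds for $z<1$ close to $1$, because $F_1$ vanishes at $1$ to order at most $J$, while $(1-z)F_2$ vanishes to order $J+1$. So the two sides are equal at some $\alpha\in(x,1)$, and $1-\alpha<\delta$. After replacing $F_2$ by $-F_2$ if necessary, $G(\alpha)=0$. The different orders of vanishing also show that $G\neq0$.
\end{proof}

\paragraph{Step 3.} It remains to turn $G$ into an MDP.

\begin{proof}[Proof of Theorem~\ref{th:lower}]
Our MDPs have an absorbing state with reward $0$ and a single state in which the two actions differ. In that state, {\em stop} earns $0$ and moves to the absorbing state, while {\em go} has as its value a positive multiple of $G(\gamma)$ for $\gamma\in(0,1)$, with $G$ from Proposition~\ref{prop:root}. Both actions are then optimal at $\gamma=\alpha$, but only one is optimal for $\gamma$ close to $1$. Hence $\gammab\geq\alpha$. We take $N=\lfloor n/4\rfloor$ and will choose $H$ with $\log H\asymp B$. This gives $\tau(\mcM)\gg E(n,B)$, which is the claim.

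{\em Case 1: $\log r_\infty\geq k\log m$.} The hypotheses imply $r_\infty\geq n$, so $B\asymp\log r_\infty$. Take $H=\lfloor r_\infty/3\rfloor\geq N$ and $\mcC=\{0,\dots,H\}$. Then $G=\sum_{t=0}^{N+1}g_tz^t$ with $|g_t|\leq3H\leq r_\infty$. Let {\em go} start a deterministic path that collects the rewards $g_0,\dots,g_{N+1}$ and ends in the absorbing state. Its value is $G(\gamma)$, and there are $N+3\leq n$ states.

{\em Case 2: $\log r_\infty<k\log m$.} Now $k\geq1$ and $m\geq n^2$, so $B\asymp k\log m$. Put $\kappa=\min\{k,\lfloor n/8\rfloor\}\asymp k$ and $h=\lfloor\sqrt m\rfloor$, and take
\[
H=m^\kappa,\qquad\mcC=\Big\{\sum_{i=0}^{\kappa-1}c_im^i:\ c_i\in\{0,\dots,h\}\Big\}.
\]
Since $h<m$, we have $\mcC\subseteq\{0,\dots,H\}$ and $|\mcC|=(h+1)^\kappa\geq\sqrt H$. The polynomial of Proposition~\ref{prop:root} can be written as
\[
G=\sum_{i=0}^{\kappa-1}m^iG_i,\qquad G_i=\sum_{t=0}^{N+1}g_{ti}z^t,\qquad g_{ti}\in\Z,\quad|g_{ti}|\leq3h.
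\]
Create states $w_l^+$ and $w_l^-$ for $0\leq l\leq N+\kappa$. For $l\geq1$, state $w_l^\pm$ earns $0$ and moves to $w_{l-1}^\pm$. State $w_0^\pm$ earns $\pm1$ and moves to the absorbing state. The value of $w_l^\pm$ is thus $\pm\gamma^l$.

Create also states $x_0,\dots,x_{\kappa-1}$ with reward $0$. From $x_i$, the process moves
\begin{itemize}
\item for each $t$, with probability $|g_{ti}|/m$, to $w_{t+i}^+$ if $g_{ti}\geq0$ and to $w_{t+i}^-$ otherwise;
\item to $x_{i-1}$ with probability $1/m$, if $i\geq1$;
\item to the absorbing state with the remaining probability.
\end{itemize}
This is a distribution because $1+3h(N+2)\leq n\sqrt m\leq m$ for large $n$. The values satisfy $v(x_i)=(\gamma/m)\big(\gamma^iG_i(\gamma)+v(x_{i-1})\big)$, with $v(x_{-1})=0$. By induction,
\[
v(x_i)=(\gamma/m)^{i+1}\sum_{l=0}^im^lG_l(\gamma).
\]
Let {\em go} be the transition just defined at $x_{\kappa-1}$, and add the action {\em stop} there. The value of {\em go} is $(\gamma/m)^\kappa G(\gamma)$. There are $2N+3\kappa+3\leq n$ states and at most $\kappa\leq k$ distinct random rows, and all rewards lie in $\{-1,0,1\}$.
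\end{proof}

\section{Proof for Section~\ref{sec:robust}}\label{app:robust}

\begin{proof}[Proof of Theorem~\ref{th:robust}]
By \citet{iyengar}, the optimal robust value function is the unique solution of
\[
v_s=\max_{a\in\A}\ \min_{\bm p\in\U_{sa}}\big(r_{sa}+\gamma\bm p\tr\bm v\big),\qquad s\in\X,
\]
and the robust optimal policies are those that select a maximizer in every state. The minimum can be restricted to the vertices of $\U_{sa}$.

Fix $\gamma\in(1-\eta,1)$. Choosing a maximizing action and a minimizing vertex in every state gives a policy $\sigma$ of $\mcM_{\sf ext}$ whose value function solves this equation. In terms of the advantages of $\mcM_{\sf ext}$, this means that
\[
\max_a\ \min_{\bm p}\ A_{\sigma,s,(a,\bm p)}(\gamma)=0,\qquad s\in\X.
\]
By Theorem~\ref{th:upper}, each of these advantages has constant sign on $(1-\eta,1)$. The sign function commutes with finite maxima and minima. So the last display holds at every $\gamma'\in(1-\eta,1)$, with the same maximizing actions. Hence $\bm v^\sigma_{\gamma'}$ is the optimal robust value function throughout this interval, and the set of robust optimal policies is constant on it. This gives $\gammabr\leq1-\eta$.
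\end{proof}

\end{document}
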